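\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\title{How many columns does a given matrix need?\\
Instance-wise and minimax bounds for multilevel coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with the number of rescaled columns needed to approximate one given matrix $A$, when the error of a coarse matrix $C$ is measured by $\|AA^T-CC^T\|_2$. The standard bounds depend only on the rank or the norms of $A$, and they ignore any redundancy among its columns. We introduce a semidefinite program, built from the inner products of the columns, that assigns a count $c_\delta(A)$ to each tolerance $\delta$. A multilevel algorithm reaches error $\delta$ with $O(c_\delta(A))$ columns in randomized polynomial time. We then show that this count is optimal, up to an absolute constant, in two senses. First, on every matrix, a random selection with unbiased and pairwise nonpositively correlated weights needs $\Omega(c_\delta(A))$ columns to reach root mean square error $\delta$. This covers sampling with replacement under any probabilities, and multilevel matching under any pairing rule when the survivor of each pair is drawn without bias. Second, selections of any kind need $\Omega(c_\delta(A))$ columns on some suitably normalized reweighting of the columns of $A$. In particular, for every matrix and every $\eps\in(0,1)$, we obtain a $(1\pm\eps)$ spectral approximation whose size is within a constant factor of what the worst reweighting of the same columns requires. The proofs use a recent matrix small-ball inequality of Akbas and Sra.
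\end{abstract}

\section{Introduction}

The columns of a large data matrix $A\in\RR^{m\times n}$ are often highly redundant, and it is common to replace $A$ by a matrix $C$ made of a few of them, suitably rescaled. The quality of $C$ is usually judged by $\|AA^T-CC^T\|_2$. This quantity controls the partial SVD computed from $C$ \cite{DKM}. After a change of basis it is also the error of a spectral sparsifier \cite{SS}.

The worst case of this problem is well understood. A relative error $\eps$ can always be reached with $O(\rank(A)/\eps^2)$ columns \cite{BSS}, and this order cannot be improved in general \cite{ST}. The rank can be replaced by the stable rank $\|A\|_F^2/\|A\|_2^2$ if the error is measured against $\|A\|_2^2$ \cite{CNW}. Random sampling gives the same bounds with an extra logarithmic factor. These bounds are identical for a matrix with generic columns and for one whose columns are near copies of each other.

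Ubaru and Saad \cite{US} proposed multilevel coarsening as a way to profit from redundancy. They match columns whose angle satisfies $\tan\theta\le\eps$, keep one column of each pair, and repeat. They prove the error bound $3\eps\|A\|_F^2$ for one level, and derive their low rank estimates from it. They observe that the size of $C$ depends on the data, and they ask how many columns are needed. We study this question for the error $\|AA^T-CC^T\|_2$, one matrix at a time.

Our answer is a number $c_\delta(A)$ that is computed by semidefinite programming. We give a multilevel algorithm that reaches error $\delta$ with $O(c_\delta(A))$ columns. Where matching looks for pairs of columns that nearly cancel, this algorithm uses a whole subspace of near cancellations.

Some restriction on the competitors is to be expected in a converse, because closely related signing problems are NP-hard \cite{SZ}. We prove two converses. The first holds for the matrix $A$ itself. It concerns all random selections whose weights are unbiased and pairwise nonpositively correlated. However their probabilities or their pairs are tuned to $A$, they need $\Omega(c_\delta(A))$ columns to reach root mean square error $\delta$. The second holds for arbitrary selections, including deterministic ones found by exhaustive search. They need $\Omega(c_\delta(A))$ columns on some reweighting of $A$, whose spectral and Frobenius norms do not exceed those of $A$ once the number of columns is at least the stable rank. All implied constants are absolute.

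Several earlier results adapt to the data in other ways. Basu, Kothari, Liu and Meka \cite{BKLM} determine the sparsifier size of a family of positive semidefinite matrices, in the worst case over subfamilies, up to $\eps^{-2}$ times logarithmic factors. For rank one matrices, the factor $\eps^{-2}$ is precisely what is at stake here. Dadush et al.\ \cite{DNTT} show that hereditary discrepancy in any norm is within a logarithmic factor of a volume bound. Quadrature, greedy and thinning methods adapt to eigenvalue or entropy decay \cite{HOL,LS,CGSDM}. Their Hilbert space bounds, applied to outer products of columns, control the Frobenius norm, which can exceed the spectral norm by a factor $\sqrt m$.

Our algorithm follows the partial coloring approach to sparsification of Reis and Rothvoss \cite{RR20,RR22}. Linear side constraints were added to that approach in \cite{LWZ}, and exact balancing of auxiliary variables is classical in survey sampling \cite{DT04}. The analytic input is the small-ball inequality of Akbas and Sra \cite{AS}. The lower bounds use regularized $\ell_1$ Lewis weights \cite{CP} and a volume argument in the spirit of \cite{LSV,DNTT}. The contributions of this paper are the semidefinite program, its rounding with only a constant loss in any ambient dimension, and the two converses.

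The paper is organized as follows. Section~\ref{sec:back} reviews sampling and matching, and states the two results from discrepancy theory that we use. Section~\ref{sec:coarse} presents the semidefinite program and the algorithm. The upper and lower bounds are proved in section~\ref{sec:anal} and collected in Theorem~\ref{thm:main}. Section~\ref{sec:appl} applies them to redundant data, the partial SVD and graph sparsification.

\section{Background}\label{sec:back}

Throughout, $A=[a_1,\dots,a_n]\in\RR^{m\times n}$ has no zero column, and $c$, $r$, $N$ are positive integers. The letter $K$ stands for an absolute constant that may change from one occurrence to the next.

\subsection{Column selection}

For $v\in\RR^n$ let $\cA(v)=\sum_j v_ja_ja_j^T$, so that $\cA(\one)=AA^T$. For $w\ge0$, the \emph{reweighting} $A[w]$ is the matrix with columns $\sqrt{w_j}\,a_j$, taken over the indices with $w_j>0$. A \emph{coarse matrix} is a reweighting $C=A[w]$ with few columns, and $CC^T=\cA(w)$.

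For a symmetric $n\times n$ matrix $\Sigma$ define
\[
\cV(\Sigma)=\sum_{i,j}\Sigma_{ij}\,a_ia_i^Ta_ja_j^T=A\,(\Sigma\circ A^TA)\,A^T ,
\]
where $\circ$ is the entrywise product. Since $\cV(yy^T)=\cA(y)^2$, the map $\cV$ preserves the semidefinite order. If $v$ is a random vector with mean $\one$ and covariance $\Sigma$, then
\begin{equation}\label{eq:var}
\EE\,(\cA(v)-AA^T)^2=\cV(\Sigma).
\end{equation}

\subsection{Random sampling and column matching}

An \emph{admissible scheme with $c$ columns} is a random vector $v\ge0$ that always has at most $c$ nonzero entries and satisfies
\begin{equation}\label{eq:adm}
\EE v_j=1\quad\text{for all }j,\qquad \EE v_iv_j\le1\quad\text{for }i\ne j .
\end{equation}
Its distribution may depend on $A$ in any way.

Sampling $c$ columns with replacement, under any positive probabilities and with the usual rescaling, is admissible because $\EE v_iv_j=1-1/c$. This includes column norm and leverage score sampling. Fixed size designs with pairwise nonpositively correlated inclusions are also admissible, when the weights are the reciprocals of the inclusion probabilities. Stratified, pivotal \cite{DT98} and determinantal sampling are examples.

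Multilevel matching is admissible when the survivor of each pair is drawn without bias. Start from $w=\one$. At each step choose two remaining columns $i,j$ and a number $\pi\in(0,1)$, by any rule that depends on $A$ and on the past. Replace $(w_i,w_j)$ by $(w_i/\pi,0)$ with probability $\pi$, and by $(0,w_j/(1-\pi))$ otherwise. Stop when $c$ columns remain. Every weight is then a martingale, and every product of two distinct weights is a supermartingale, which gives \eqref{eq:adm}. The rule used in \cite{US} keeps the denser column and is biased, so only our second converse applies to it.

\subsection{Partial coloring}

The first result that we need is the matrix small-ball inequality \cite[Theorem 1.4]{AS}, with unspecified constants. The shorter argument in \cite{BK} uses only a bound on the sum of squares, and gives this form as well.

\begin{fact}\label{fact:ball}
There are absolute constants $\kappa_1,\kappa_2$ with the following property. Let $B_1,\dots,B_t$ be real symmetric $h\times h$ matrices with $\sum_jB_j^2\preceq\tau^2I$, and let $g_1,\dots,g_t$ be independent standard normal variables. Then $\PP(\|\sum_jg_jB_j\|_2\le\kappa_1\tau)\ge e^{-\kappa_2h}$.
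\end{fact}

The second is a special case of \cite[Theorem 6]{RR23}.

\begin{fact}\label{fact:color}
For each $\alpha>0$ there are a constant $\kappa(\alpha)$ and a randomized polynomial time algorithm for the following task. The input is a symmetric convex set $\mathcal K\subset\RR^t$ of standard Gaussian measure at least $e^{-\alpha t}$, and a subspace $H$ of dimension at least $3t/4$. The output is a vector $y\in\kappa(\alpha)\mathcal K\cap H\cap[-1,1]^t$ with at least $t/2$ entries equal to $\pm1$.
\end{fact}

\section{Coarsening}\label{sec:coarse}

\subsection{A measure of redundancy}

Call a pair of $n\times n$ matrices $(D,Z)$ \emph{feasible for $c$} if $D$ is diagonal and positive definite, and
\[
0\preceq Z\preceq D,\qquad Z_{jj}\le1\ \text{ for all }j,\qquad \tr D^{-1}\le c .
\]
Define $\Psi_c(A)\ge0$ and, for $\delta>0$, the count $c_\delta(A)$ by
\begin{align}
\Psi_c(A)^2&=\min_{(D,Z)\text{ feasible for }c}\ \|\cV(D-Z)\|_2+\frac1c\tr\cV(D-Z),\label{eq:sdp}\\
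c_\delta(A)&=\min\{c:\Psi_c(A)\le\delta\}.\notag
\end{align}
Problem \eqref{eq:sdp} is a semidefinite program, and its value depends only on $A^TA$. The minimum is attained, since $|Z_{ij}|\le1$ and $\tr\cV(D-Z)\ge\sum_jD_{jj}\|a_j\|^4-\|A\|_F^4$. The value is nonincreasing in $c$, and $D=Z=I$ shows that $\Psi_n(A)=0$.

One should think of $D-Z$ as the covariance of the weights, and of $1/D_{jj}$ as the rate at which column $j$ is kept. The choice $Z=0$, $D_{jj}=\|A\|_F^2/(c\|a_j\|^2)$ imitates column norm sampling and gives
\begin{equation}\label{eq:worst}
\Psi_c(A)^2\le\frac{\|A\|_F^2}{c}\Big(\|A\|_2^2+\frac{\|A\|_F^2}{c}\Big).
\end{equation}
One level of matching corresponds to $D=2I$, with a $2\times2$ block of ones in $Z$ for each pair. For unit columns, $\tr\cV(D-Z)$ is then twice the sum of the squared sines of the matched angles.

\subsection{Splittings}

A \emph{splitting of order $r$} consists of symmetric matrices $L_j,R_j$ and numbers $q_j>0$ such that
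\[
a_ja_j^T=L_j+R_j,\qquad \dim\operatorname{span}\{L_1,\dots,L_n\}\le r,\qquad \sum_jq_j\le r .
\]
Its \emph{variance} is $V=\sum_jR_j^2/q_j$, and its \emph{cost} is $\|V\|_2+\tr V/r$. The algorithm will reproduce the sum of the $L_j$ exactly, so that only the $R_j$ contribute to the error.

\begin{lemma}\label{lem:split}
Let $\Sigma\succeq0$, and let $q_j>0$ with $\sum_jq_j\le r$. Suppose that the matrix $\Sigma_q=[\sqrt{q_iq_j}\,\Sigma_{ij}]$ has at most $r$ eigenvalues smaller than $1/2$. Then there is a splitting of order $r$ with $V\preceq2\cV(\Sigma)$. In particular, a solution of \eqref{eq:sdp} yields a splitting of order $2c$ and cost at most $2\Psi_c(A)^2$.
\end{lemma}

\begin{proof}
Let $Q$ be the spectral projector of $\Sigma_q$ for the eigenvalues that are at least $1/2$, and put
\[
R_j=\sum_iQ_{ij}\sqrt{q_j/q_i}\;a_ia_i^T,\qquad L_j=\sum_i(I-Q)_{ij}\sqrt{q_j/q_i}\;a_ia_i^T .
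\]
The $L_j$ span a space of dimension at most $\rank(I-Q)\le r$. Since $Q^2=Q\preceq2\Sigma_q$, we have
\[
V=\cV\big([Q_{ij}/\sqrt{q_iq_j}]\big)\preceq2\cV(\Sigma).
\]
For the last statement take $\Sigma=D-Z$ and $q_j=1/D_{jj}$. Then $I-\Sigma_q=D^{-1/2}ZD^{-1/2}$ is positive semidefinite with trace at most $c$, so at most $2c$ of its eigenvalues exceed $1/2$.
\end{proof}

\subsection{Multilevel coarsening}

Algorithm~\ref{alg:levels} turns a splitting into a coarse matrix. Each level changes the weights of the lighter half of the remaining columns, and removes a fixed fraction of them. The matrices $B_j$ have two blocks. The first block controls the error made at the current level. The second keeps the variance small for the levels that follow. Both are restricted to the span of the remaining columns, which is why the bounds will not depend on $m$. The absolute constants $\kappa$ and $K_0$ are fixed in the proof of Lemma~\ref{lem:round}.

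\begin{algorithm}[h]
\caption{Multilevel coarsening from a splitting}\label{alg:levels}
\begin{algorithmic}
\State {\bf Input:} a splitting of order $r$ and cost $\sigma^2$, an integer $N\ge K_0r$, and $f,g\in\RR^n$ (zero by default).
\State {\bf Output:} $C=A[w]$ with at most $N$ columns.
\State $M_j:=R_j^2/(\sigma^2q_j)$; \ $p_j:=q_j+\tr M_j$; \ $w:=\one$. \Comment{If $\sigma=0$, use $\sigma=1$}
\While{$J=\{j:w_j>0\}$ has $s>N$ elements}
\State $\Pi:=$ orthogonal projector onto $\operatorname{span}\{a_j:j\in J\}$.
\State $T:=$ the $\lceil s/2\rceil$ indices in $J$ with the smallest values of $w_jp_j$.
\State $B_j:=w_j\diag(\Pi R_j\Pi/\sigma,\ \Pi M_j\Pi)$ for $j\in T$.
\State $H:=\{y\in\RR^T:\ \sum y_jw_jL_j=0,\ \ \sum y_jw_jp_j=\sum y_jw_jf_j=\sum y_jw_jg_j=0\}$.
\State Find $y\in H\cap[-1,1]^T$ with $\|\sum y_jB_j\|_2\le\kappa\sqrt{r/s}$ and at least $s/8$ entries equal to $-1$.
\State $w_j:=(1+y_j)w_j$ for $j\in T$.
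\EndWhile
\end{algorithmic}
\end{algorithm}

The \emph{full algorithm} with parameters $(c,N)$ solves \eqref{eq:sdp}, forms the splitting of Lemma~\ref{lem:split}, and runs Algorithm~\ref{alg:levels}.

\paragraph{Computational cost}
There is one semidefinite program, followed by $O(\log n)$ levels. Each level calls the algorithm of Fact~\ref{fact:color}, whose output can be checked, so a failed call is simply repeated. The expected time is polynomial. As usual, convex programs are solved to an accuracy $\eta$ in time polynomial in $\log(1/\eta)$, and we suppress the resulting additive term. The cost is far higher than that of matching on a sparse matrix.

\section{Analysis}\label{sec:anal}

We first bound the error of the algorithm. We then extract a dual certificate from \eqref{eq:sdp}, and use it for both lower bounds.

\subsection{Error of the algorithm}

\begin{lemma}\label{lem:round}
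There are absolute constants $\kappa$ and $K_0$ for which every step of Algorithm~\ref{alg:levels} can be carried out. The output satisfies $f^Tw=f^T\one$, $g^Tw=g^T\one$ and
\[
\|AA^T-\cA(w)\|_2\le\sigma\sqrt{K_0r/N}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\sqrt8\,\kappa_1\,\kappa(4\kappa_2)$, and let $K_0$ be an integer with $K_0\ge\max\{32,256\kappa^2\}$. By the definition of the cost, $\|\sum_jM_j\|_2\le1$ and $\sum_jp_j\le2r$. Moreover,
\begin{equation}\label{eq:sq}
R_j^2/\sigma^2\preceq p_jM_j,\qquad M_j^2\preceq p_jM_j .
\end{equation}
We show by induction that at the start of each level
\begin{equation}\label{eq:inv}
\sum_jw_jp_j\le2r,\qquad \Big\|\Pi\Big(\sum_jw_jM_j\Big)\Pi\Big\|_2\le2 .
\end{equation}
This is true at the first level.

Assume \eqref{eq:inv}. At least $s/2$ of the numbers $w_jp_j$ are as large as the largest one in $T$. Hence $w_jp_j\le4r/s$ on $T$. For symmetric $X$ we have $(\Pi X\Pi)^2\preceq\Pi X^2\Pi$, so \eqref{eq:sq} gives
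\[
\sum_{j\in T}B_j^2\preceq\frac{4r}{s}\sum_{j\in T}w_j\diag(\Pi M_j\Pi,\ \Pi M_j\Pi)\preceq\frac{8r}{s}\,I .
\]
The $B_j$ act on a space of dimension at most $2s\le4|T|$. By Fact~\ref{fact:ball}, the set
\[
\mathcal K=\Big\{y\in\RR^T:\Big\|\sum_jy_jB_j\Big\|_2\le\kappa_1\sqrt{8r/s}\Big\}
\]
has Gaussian measure at least $e^{-4\kappa_2|T|}$. The codimension of $H$ is at most $r+3\le|T|/4$, because $s>32r$. Fact~\ref{fact:color} now gives $y\in H\cap[-1,1]^T$ with $\|\sum y_jB_j\|_2\le\kappa\sqrt{r/s}$ and at least $s/4$ entries equal to $\pm1$. Either $y$ or $-y$ has at least $s/8$ entries equal to $-1$, as required.

The update keeps the weights nonnegative and preserves $p^Tw$, $f^Tw$ and $g^Tw$. It leaves at most $7s/8$ columns. The sizes $s$ met by the algorithm all exceed $N$, so for any initial run of levels
\begin{equation}\label{eq:geo}
\sum_{\text{levels}}\kappa\sqrt{r/s}\le\frac{\kappa\sqrt{r/N}}{1-\sqrt{7/8}}\le\sqrt{K_0r/N}\le1 .
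\end{equation}
The range of $\Pi$ can only shrink. By the second block of the $B_j$, the norm in \eqref{eq:inv} therefore grows by at most $\kappa\sqrt{r/s}$ per level. It starts below or at $1$, so \eqref{eq:geo} completes the induction.

Finally, the change in $\cA(w)$ at one level is
\[
\sum_{j\in T}y_jw_ja_ja_j^T=\Pi\Big(\sum_{j\in T}y_jw_j(L_j+R_j)\Big)\Pi=\sum_{j\in T}y_jw_j\,\Pi R_j\Pi .
\]
By the first block its norm is at most $\sigma\kappa\sqrt{r/s}$, and it vanishes if the cost is zero. Summing with \eqref{eq:geo} gives the bound.
\end{proof}

\begin{theorem}\label{thm:upper}
For $N\ge2K_0c$, the full algorithm returns a coarse matrix $C$ with at most $N$ columns such that
\[
\|AA^T-CC^T\|_2\le2\sqrt{K_0c/N}\;\Psi_c(A).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} to the splitting of Lemma~\ref{lem:split}, which has $r=2c$ and $\sigma^2\le2\Psi_c(A)^2$.
\end{proof}

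With \eqref{eq:worst}, this recovers the worst case bounds of \cite{BSS,CNW} up to a constant.

\subsection{A dual certificate}

In what follows, $m\times m$ matrices are also viewed as vectors in $\RR^{m^2}$.

\begin{lemma}\label{lem:dual}
Suppose $\Psi_c(A)>0$, and let $\lambda=\Psi_c(A)^2/(2c)$. There are a matrix $\rho=\rho_0+I/c$, with $\rho_0\succeq0$ and $\tr\rho_0=1$, and numbers $q_j>0$ with $d:=\sum_jq_j>c$, such that the following holds. Put
\[
\phi_j=\operatorname{vec}(a_ja_j^T\rho^{1/2}),\qquad S=\sum_j\frac{\phi_j\phi_j^T}{q_j},\qquad x_j=\frac{(S+\lambda I)^{-1/2}\phi_j}{q_j}.
\]
Then $\|x_j\|=1$ for all $j$, and $\sum_jq_jx_jx_j^T\preceq I$. In addition, every subspace $\mathcal L$ satisfies
\begin{equation}\label{eq:dist}
\sum_j\dist(\phi_j,\mathcal L)\ge\sqrt\lambda\,(d-\dim\mathcal L).
\end{equation}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:sdp} is the maximum of $\tr((\rho_0+I/c)\cV(D-Z))$ over all $\rho_0\succeq0$ of trace one. This function is affine in each argument, both domains are convex, and the domain of $\rho_0$ is compact. By the minimax theorem there is one $\rho$ such that, with $\Phi=[\phi_1,\dots,\phi_n]$,
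\begin{equation}\label{eq:minimax}
\tr\big(\Phi(D-Z)\Phi^T\big)=\tr\big(\rho\,\cV(D-Z)\big)\ge\Psi_c(A)^2\quad\text{for all feasible }(D,Z).
\end{equation}
No $\phi_j$ vanishes, since $\rho$ is positive definite. Hence the function
\[
q\mapsto\log\det\Big(I+\lambda^{-1}\sum_j\phi_j\phi_j^T/q_j\Big)+\sum_jq_j
\]
tends to infinity when some $q_j$ tends to $0$ or to $\infty$. It thus has a minimizer with positive entries. Its partial derivatives vanish there, which reads $\|x_j\|=1$. We also have $\sum_jq_jx_jx_j^T=S(S+\lambda I)^{-1}\preceq I$, and the trace of this matrix is $d$.

Now let $D=\diag(1/q_j)$ and $Z=D\Phi^T(S+\lambda I)^{-1}\Phi D$. Since $S=\Phi D\Phi^T$, we have $0\preceq Z\preceq D$. Also $Z_{jj}=\|x_j\|^2=1$ and $\tr D^{-1}=d$. Furthermore,
\[
\tr\big(\Phi(D-Z)\Phi^T\big)=\tr\big(S-S(S+\lambda I)^{-1}S\big)=\lambda d .
\]
If $d\le c$, this pair is feasible and $\lambda d\le\Psi_c(A)^2/2$, contradicting \eqref{eq:minimax}. So $d>c$.

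Last, let $P$ be the orthogonal projector onto $\mathcal L^\perp$. Then
\[
d-\dim\mathcal L\le\tr\big(PS(S+\lambda I)^{-1}\big)=\sum_j\big\langle P\phi_j,(S+\lambda I)^{-1/2}x_j\big\rangle\le\lambda^{-1/2}\sum_j\|P\phi_j\| .\qedhere
\]
\end{proof}

The certificate shows that the semidefinite program is as good as the best splitting.

\begin{lemma}\label{lem:best}
If $A$ has a splitting of order $r$ and cost $\sigma^2$, then $\Psi_{2r}(A)\le2\sigma$. Consequently, for every positive integer $t$,
\begin{equation}\label{eq:decay}
\Psi_{4tc}(A)^2\le8\,\Psi_c(A)^2/t .
\end{equation}
\end{lemma}

\begin{proof}
Assume $\Psi_{2r}(A)>0$, and apply Lemma~\ref{lem:dual} with $c=2r$. Write the splitting as $(L_j,R_j,q_j')$, and let $\mathcal L$ be the span of the vectors $\operatorname{vec}(L_j\rho^{1/2})$. By the Cauchy--Schwarz inequality and \eqref{eq:dist},
\[
\sigma^2\ge\tr(\rho V)=\sum_j\frac{\|R_j\rho^{1/2}\|_F^2}{q_j'}\ge\frac1r\Big(\sum_j\dist(\phi_j,\mathcal L)\Big)^2\ge\lambda r=\frac{\Psi_{2r}(A)^2}{4}.
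\]
For \eqref{eq:decay}, multiply the numbers $q_j$ of the splitting in Lemma~\ref{lem:split} by $t$. The result has order $2tc$ and cost at most $2\Psi_c(A)^2/t$.
\end{proof}

\subsection{Lower bound for sampling and matching}

\begin{theorem}\label{thm:instance}
For every matrix $A$ and every admissible scheme $v$ with $c$ columns,
\[
\Psi_{8c}(A)\le4\,\big(\EE\|AA^T-\cA(v)\|_2^2\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $\cE=\cA(v)-AA^T$ and $\Delta=\|\cE\|_2$. We may assume $\EE\Delta^2<\infty$, and then each $v_j$ has a finite second moment.

\emph{The covariance is nearly diagonal.} Let $\Sigma$ be the covariance of $v$, and put $q_j=1/\EE v_j^2$. The Cauchy--Schwarz inequality gives $1=(\EE v_j)^2\le\PP(v_j\ne0)\,\EE v_j^2$, so $\sum_jq_j\le c$. In the notation of Lemma~\ref{lem:split}, $\Sigma_q=I-W$, where
\[
W_{ij}=\sqrt{q_iq_j}\;\nu_{ij},\qquad \nu_{jj}=1,\qquad \nu_{ij}=1-\EE v_iv_j\quad(i\ne j).
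\]
By \eqref{eq:adm} and $v\ge0$, all $\nu_{ij}$ lie in $[0,1]$. Also $W\preceq I$, because $\Sigma\succeq0$. With $u=(\sqrt{q_j})_j$ we obtain
\[
\|W\|_F^2=\sum_{i,j}q_iq_j\nu_{ij}^2\le\sum_{i,j}q_iq_j\nu_{ij}=u^TWu\le\|u\|^2\le c .
\]
So at most $4c$ eigenvalues of $W$ exceed $1/2$. By Lemma~\ref{lem:split} and \eqref{eq:var}, there is a splitting of order $4c$ with $V\preceq2\,\EE\cE^2$.

\emph{The error has low effective rank.} Write $\cE=\cE_+-\cE_-$ for the positive and negative parts. Since $\cE\preceq\cA(v)$, the matrix $\cE_+$ has rank at most $c$. Let $\theta$ be the $(c+1)$-st largest eigenvalue of $AA^T$, or zero if $m\le c$. Then $\theta\le\Delta$ always, because $\cA(v)$ has rank at most $c$. Since $-\cE\preceq AA^T$, at most $c$ eigenvalues of $\cE_-$ exceed $\theta$. Therefore
\[
\|\cE\|_F^2\le2c\Delta^2+\theta\tr\cE_- .
\]
As $\EE\cE=0$, we have $\EE\tr\cE_-=\EE\tr\cE_+\le c\,\EE\Delta$. It follows that $\EE\|\cE\|_F^2\le3c\,\EE\Delta^2$.

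The cost of the splitting is thus at most $2(1+3/4)\EE\Delta^2\le4\,\EE\Delta^2$, and Lemma~\ref{lem:best} finishes the proof.
\end{proof}

When $\rank(A)\le c$, the second step is immediate. In that case the theorem also holds for schemes that satisfy \eqref{eq:adm} and keep at most $c$ columns only in expectation.

\subsection{Lower bound for arbitrary selections}

Consider the set of weights
\[
\mathcal W_c(A)=\Big\{w\ge0:\ \|A[w]\|_F\le\|A\|_F,\ \ \|A[w]\|_2^2\le\max\{\|A\|_2^2,\ \|A\|_F^2/c\}\Big\}.
\]
If $c$ is at least the stable rank, these are the reweightings that increase neither norm. Define the minimax error
\[
e_c(A)=\sup_{w\in\mathcal W_c(A)}\ \min_v\ \|\cA(w)-\cA(v)\|_2 .
\]
Here $v$ ranges over real vectors with at most $c$ nonzero entries, all in the support of $w$. The entries of $v$ may be negative, and no limit is placed on how $v$ is found.

\begin{theorem}\label{thm:minimax}
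For every matrix $A$ and every $c$, we have $\Psi_{40c}(A)\le K\,e_c(A)$.
\end{theorem}

\begin{proof}
Let $\bar c=40c$ and assume $\Psi_{\bar c}(A)>0$. Take $\rho,\lambda,q_j,\phi_j,S,x_j$ and $d>\bar c$ from Lemma~\ref{lem:dual}, applied with $\bar c$. Put
\[
\alpha=\max\{\|A\|_2^2,\ \|A\|_F^2/c\},\qquad r=\lceil d\rceil,\qquad N=K_0r\le2K_0d .
\]

\emph{A sparse reweighting that keeps the certificate.} Stack the vectors $\sqrt{q_j}\,x_j$ and $a_j/\sqrt\alpha$ into one vector $z_j$. Then $\|\sum_jz_jz_j^T\|_2\le2$ and $\sum_j\|z_j\|^2\le d+c\le2r$. The matrix with columns $z_j$ has a splitting of order $r$ with $L_j=0$, $R_j=z_jz_j^T$ and the numbers $\|z_j\|^2/2$. Its variance is $2\sum_jz_jz_j^T$, so its cost is at most $8$. Apply Lemma~\ref{lem:round} to it, with $f_j=q_j$ and $g_j=\|a_j\|^2$. We get $u\ge0$ with at most $N$ nonzero entries and $\|\sum_ju_jz_jz_j^T\|_2\le2+\sqrt8<5$. Hence
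\begin{equation}\label{eq:u}
\sum_ju_jq_jx_jx_j^T\preceq5I,\qquad \sum_ju_jq_j=d,\qquad \|\cA(u)\|_2\le5\alpha,\qquad \tr\cA(u)=\|A\|_F^2 .
\end{equation}

\emph{Many large singular values.} Let
\[
T=\{j:u_jq_j\ge1/(4K_0)\},\qquad Y=\sum_{j\in T}u_jq_jx_jx_j^T .
\]
The indices outside $T$ contribute at most $N/(4K_0)\le d/2$ to $\sum_ju_jq_j$. So $Y$ has trace at least $d/2$, norm at most $5$ and rank at most $N$. Its eigenvalues below $1/(8K_0)$ add up to at most $d/4$. Hence at least $d/20$ of its eigenvalues are at least $1/(8K_0)$. Let $\Theta$ be the matrix with columns $u_j\phi_j$, $j\in T$. Then
\[
\Theta\Theta^T\succeq\frac1{4K_0}(S+\lambda I)^{1/2}\,Y\,(S+\lambda I)^{1/2}.
\]
Thus $\Theta$ has at least $d/20$ singular values that are at least $\sqrt\mu$, where $\mu=\lambda/(32K_0^2)$. Let $F\subset\RR^T$ be the span of the corresponding right singular vectors.

\emph{Choice of the weights.} For $J\subset T$ with $|J|\le c$, let $P_J$ be the orthogonal projector onto the vectors of $F$ that vanish on $J$. Its rank is at least $d/20-c\ge d/40$. For a standard normal vector $\zeta\in\RR^T$ and $0<\gamma<1$,
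\[
\PP\big(\|P_J\zeta\|^2\le\gamma^2d\big)\le e^{d/2}\,\EE\,e^{-\|P_J\zeta\|^2/(2\gamma^2)}=e^{d/2}(1+\gamma^{-2})^{-\rank(P_J)/2}\le e^{d/2}\gamma^{d/40}.
\]
The cube $[0,1]^T$ has Gaussian measure at least $5^{-N}$, and there are at most $2^N$ sets $J$. Fix an absolute constant $\gamma$ so small that $10^{2K_0}e^{1/2}\gamma^{1/40}<1$. By a union bound, there is $\xi\in[0,1]^T$ with $\|P_J\xi\|^2>\gamma^2d$ for every $J$. Put $w_j=\xi_ju_j/5$ on $T$, and $w_j=0$ elsewhere. By \eqref{eq:u}, $w\in\mathcal W_c(A)$.

\emph{No selection is accurate.} Let $v$ be supported on a set $J\subset T$ with $|J|\le c$. Put $\cE=\cA(w)-\cA(v)$ and $\eta_j=5v_j/u_j$ for $j\in T$. Then $\operatorname{vec}(\cE\rho^{1/2})=\Theta(\xi-\eta)/5$. The range of $P_J$ lies in $F$, and $P_J\eta=0$. Therefore
\[
\tr(\rho\,\cE^2)=\frac{\|\Theta(\xi-\eta)\|^2}{25}\ge\frac{\mu\|P_J\xi\|^2}{25}\ge\frac{\mu\gamma^2d}{25}.
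\]
On the other hand, $\cE$ has rank at most $N$ and $\rho=\rho_0+I/\bar c$, so
\[
\tr(\rho\,\cE^2)\le\Big(1+\frac N{\bar c}\Big)\|\cE\|_2^2\le(1+2K_0)\,\frac d{\bar c}\,\|\cE\|_2^2 .
\]
Together these give $\lambda\bar c\le K\|\cE\|_2^2$, and $\lambda\bar c=\Psi_{\bar c}(A)^2/2$.
\end{proof}

\subsection{The number of columns}

Inequality \eqref{eq:decay} converts a constant factor in the error into a constant factor in the size. The three bounds can therefore be compared at exactly the same tolerance.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following holds for every matrix $A$ and every $\delta>0$.
\begin{enumerate}
\item[(a)] A coarse matrix $C$ with at most $Kc_\delta(A)$ columns and $\|AA^T-CC^T\|_2\le\delta$ can be computed in randomized polynomial time.
\item[(b)] If an admissible scheme $v$ with $c$ columns has $\EE\|AA^T-\cA(v)\|_2^2\le\delta^2$, then $c\ge c_\delta(A)/K$.
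\item[(c)] If $e_c(A)\le\delta$, then $c\ge c_\delta(A)/K$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), find $c=c_\delta(A)$ by solving \eqref{eq:sdp} for $c=1,\dots,n$, and use Theorem~\ref{thm:upper} with $N=4K_0c$. In cases (b) and (c), Theorems~\ref{thm:instance} and~\ref{thm:minimax} give $\Psi_{40c}(A)\le K'\delta$ for an absolute constant $K'$. Then \eqref{eq:decay} with $t=\lceil8K'^2\rceil$ gives $\Psi_{160tc}(A)\le\delta$, that is, $c_\delta(A)\le160tc$.
\end{proof}

\section{Applications}\label{sec:appl}

\paragraph{i. Redundant columns.}
Any explicit splitting gives a bound for the algorithm, which does not need to be told the splitting. The next result covers matrices that are close to one with few distinct directions.

\begin{corollary}\label{cor:red}
Let $A=\hat A+F$ with $\|F\|_F\le\|A\|_F$. Suppose that the matrices $\hat a_j\hat a_j^T$, formed from the columns of $\hat A$, span a space of dimension at most $r$. For $N\ge4K_0r$, the full algorithm with parameters $(2r,N)$ satisfies
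\[
\|AA^T-CC^T\|_2\le\frac K{\sqrt N}\Big(\|F\|_F\|A\|_2+\|A\|_F\|F\|_2+\frac{\|A\|_F\|F\|_F}{\sqrt r}\Big).
\]
\end{corollary}

\begin{proof}
If $F=0$, there is a splitting of order $r$ and cost zero. Otherwise let $f_j$ be the columns of $F$, and take
\[
L_j=\hat a_j\hat a_j^T,\qquad R_j=a_jf_j^T+f_j\hat a_j^T,\qquad q_j=\frac r2\Big(\frac{\|a_j\|^2}{\|A\|_F^2}+\frac{\|f_j\|^2}{\|F\|_F^2}\Big).
\]
We have $R_j^2=R_jR_j^T\preceq2\|f_j\|^2a_ja_j^T+2\|\hat a_j\|^2f_jf_j^T$. Also $\|f_j\|^2\le2q_j\|F\|_F^2/r$ and $\|\hat a_j\|^2\le4q_j\|A\|_F^2/r$. Hence
\[
V\preceq\frac1r\big(4\|F\|_F^2\,AA^T+8\|A\|_F^2\,FF^T\big).
\]
In both cases the claim follows from Lemma~\ref{lem:best} and Theorem~\ref{thm:upper}.
\end{proof}

Suppose, for example, that every column is within an angle $\theta$ of one of $r$ lines. The error is then at most $K\sin\theta\,\|A\|_F^2/\sqrt N$. Compared with the estimate of \cite{US}, this gains a factor of order $\sqrt N$, for a constant factor more columns than there are lines. If instead $AA^T=I_m$, $r\ge m$ and $\|F\|_2\le\theta\le1$, then $O(r+\theta^2m/\eps^2)$ columns give error $\eps$. The general bound is $O(m/\eps^2)$.

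\paragraph{ii. Partial SVD.}
Let $A_k$ be a best rank $k$ approximation of $A$, and assume $k<\rank(A)$. Following \cite{CMM}, put $\beta=\|A-A_k\|_F^2/k$ and $U=(AA^T+\beta I)^{-1/2}A$.

\begin{corollary}\label{cor:svd}
Let $0<\eps\le1/2$. Let $w$ be the weights obtained from Theorem~\ref{thm:main}(a) for $U$ with $\delta=\eps$, and let $C=A[w]$. Let $H_k$ hold $k$ leading orthonormal eigenvectors of $CC^T$. Then $C$ has at most $Kc_\eps(U)$ columns, $c_\eps(U)\le Kk/\eps^2$, and
\[
\|A-H_kH_k^TA\|_F^2\le(1+8\eps)\|A-A_k\|_F^2 .
\]
\end{corollary}

\begin{proof}
We have $\|U\|_2\le1$ and $\|U\|_F^2\le2k$, so the bound on $c_\eps(U)$ follows from \eqref{eq:worst}. The rest is a standard argument. The matrix $\cE=CC^T-AA^T$ satisfies $\pm\cE\preceq\eps(AA^T+\beta I)$. Let $P=H_kH_k^T$, and let $P_*$ be an optimal rank $k$ projector for $A$. Write $x$ and $x_*=k\beta$ for their squared Frobenius errors on $A$. Let $Q$ project onto the sum of their ranges. Since $P$ is optimal for $C$,
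\[
x-x_*\le\tr((P-P_*)\cE)=\tr((Q-P_*)\cE)-\tr((Q-P)\cE).
\]
The projectors $Q-P_*$ and $Q-P$ have rank at most $k$, and are dominated by $I-P_*$ and $I-P$. The right side is thus at most $\eps(x_*+k\beta)+\eps(x+k\beta)$. This gives $(1-\eps)x\le(1+3\eps)x_*$.
\end{proof}

The lower bounds apply here to the spectral condition on $U$. That condition is sufficient for the low rank estimate but not necessary, so we do not claim optimality for the low rank error itself.

\paragraph{iii. Spectral sparsification.}
For $0<\eps<1$, call $C$ an \emph{$\eps$-sparsifier} of $A$ if it is a reweighting of $A$ and
\[
(1-\eps)AA^T\preceq CC^T\preceq(1+\eps)AA^T .
\]
Let $c^*(A,\eps)$ be the least $c$ such that every reweighting of $A$ has an $\eps$-sparsifier with at most $c$ columns. It depends only on the directions of the columns of $A$.

\begin{corollary}\label{cor:rel}
For every $A$ and every $\eps\in(0,1)$, an $\eps$-sparsifier of $A$ with at most $Kc^*(A,\eps)$ columns can be computed in randomized polynomial time.
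\end{corollary}

\begin{proof}
Let $U=((AA^T)^\dagger)^{1/2}A$. Weights give an $\eps$-sparsifier of $A$ exactly when their error for $U$ is at most $\eps$. Put $c=c^*(A,\eps)$. Then $c\ge\rank(A)=\|U\|_F^2$, so every $w\in\mathcal W_c(U)$ has $\|U[w]\|_2\le1$. An $\eps$-sparsifier of $A[w]$ therefore gives error at most $\eps$ for $U[w]$. Hence $e_c(U)\le\eps$, and parts (c) and (a) of Theorem~\ref{thm:main} apply.
\end{proof}

For a graph, the columns of $A$ are the signed incidence vectors of the edges, and $AA^T$ is the Laplacian. In this case $c^*$ can be evaluated directly. Let $n_t(G)$ be the largest number of edges in a union of $t$ forests of $G$.

\begin{proposition}\label{prop:graph}
Let $G$ be a simple graph with at least one edge, let $0<\eps<1$, and let $t=\lceil\eps^{-2}\rceil$. Then $n_t(G)/K\le c^*(A,\eps)\le Kn_t(G)$.
\end{proposition}

\begin{proof}
By the matroid union theorem \cite[Chapter 42]{Sch}, there is a set $F$ of edges with $n_t=|E(G)\setminus F|+t\rank(F)$. For any weights, keep the edges outside $F$ and apply \cite{BSS} to $F$. This proves the upper bound.

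Let $s$ be the largest integer with $64\eps^2s<1$. If $s=0$, then $t\le64$ and $n_t\le64n_1\le64c^*$. Otherwise $s\le t\le256s$, so $n_s\ge n_t/256$. Give unit weights to a union $G'$ of $s$ forests with $n_s$ edges, and discard isolated vertices. Let $d_u$ be the degrees in $G'$, and let $\Gamma=\diag(d_u)$. Suppose that an $\eps$-sparsifier of $G'$ omits a set $F$ of at least $n_s/2$ edges.

The Laplacian of $G'$ is at most $2\Gamma$. The difference $\cE$ of the two Laplacians thus satisfies $\|\Gamma^{-1/2}\cE\Gamma^{-1/2}\|_2\le2\eps$. Row $u$ of this matrix gives $\sum_{v:uv\in F}1/(d_ud_v)\le4\eps^2$. Multiplying by $d_u$ and summing over $u$, we get
\[
8\eps^2n_s\ge\sum_{uv\in F}\frac1{\min(d_u,d_v)}\ge\frac{|F|^2}{\sum_{uv\in F}\min(d_u,d_v)}\ge\frac{n_s}{8s}.
\]
The last step uses $\sum_{uv}\min(d_u,d_v)\le2sn_s$ \cite{CN}, which follows by orienting each forest with out-degrees at most one. This contradicts the choice of $s$, so $c^*>n_s/2$.
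\end{proof}

\section{Conclusion}

We have shown that one semidefinite program gives a column count that a multilevel algorithm attains up to a constant factor. Up to the same kind of factor, no admissible sampling or matching scheme uses fewer columns on the same matrix. No selection of any kind uses fewer on all its normalized reweightings.

The results are theoretical. The constants are large, the algorithm is expensive, and we report no experiments. They concern selected and rescaled columns, and do not cover coarse columns formed as sums. It would be useful to know whether the same guarantee can be reached at a cost close to that of matching on a sparse matrix.

\end{document}
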